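\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\Rad}{R_{\mathrm{ad}}}
\newcommand{\Rob}{R_{\mathrm{ob}}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Randomness Cost of Sublinear Hints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhaskara, Cutkosky, Kumar, and Purohit showed that $O(\sqrt T)$ hints suffice for $O(\log T)$ regret in online linear optimization over the unit ball, and that no deterministic algorithm achieves this. We determine how far their result can be derandomized. Consider unit cost vectors in dimension at least three, hints of quality $\alpha$, and an algorithm with $k$ queries and $b$ random bits. We prove that an adaptive adversary can force expected regret
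\[
\max_{0\le y\le 1}\Big\{\sqrt{Ty(2-y)}-\alpha k\,y-\alpha b\,\frac{y(1-y)}{H(y)}\Big\}-\alpha ,
\]
where $H$ is the binary entropy function. We give an algorithm that attains this bound up to an additive $O(\log T/(\eps\alpha))$, with both budgets enlarged by a factor $1+\eps$. In particular, logarithmic regret from $O(\sqrt T)$ hints requires $\Omega(\sqrt T)$ random bits. We also find the trade-off against oblivious adversaries, where about $\frac12\log_2T$ bits are necessary and sufficient. When costs may have any length up to one, the requirement against adaptive adversaries rises to $\Theta(\sqrt T\log T)$ bits.
\end{abstract}

\section{Introduction}

A weak prediction of the next cost vector can change the rate of online learning. In online linear optimization (OLO) over the Euclidean unit ball, the optimal regret without predictions is $\sqrt T$~\cite{abrt}. If every round begins with a \emph{hint} that is positively correlated with the coming cost, the regret falls to $O(\log T)$~\cite{dekel,imperfect}. Bhaskara, Cutkosky, Kumar, and Purohit~\cite{sublinear} discovered that nearly all of these hints can be skipped. Their algorithm requests $O(\sqrt T)$ hints at random times and still has logarithmic regret, even against an adversary who observes its past decisions.

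Random timing is essential here. The same paper shows that a deterministic algorithm needs $\Omega(T/\log T)$ hints for logarithmic regret. Later work on best-action queries~\cite{russo} and pairwise probes~\cite{probes} also places its queries at random, and Di Gregorio et al.~\cite{probes} point out that a probe is useless if the adversary can anticipate it. These results cover only two extremes, in which the algorithm has either no randomness or as much as it likes. They leave open whether a short random seed could do the job and, more generally, how hints can be exchanged for random bits.

\paragraph{Our contributions.}
We answer both questions, including the leading constants. Suppose the costs are unit vectors and each hint has inner product at least $\alpha$ with its cost. Our main result is that, in dimension at least three, the minimax regret with $k$ hints and $b$ random bits is governed by
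\begin{equation}\label{eq:F}
F(k,b)=\max_{0\le y\le 1}\Big\{\sqrt{Ty(2-y)}-\alpha k\,y-\alpha b\,\frac{y(1-y)}{H(y)}\Big\}.
\end{equation}
Every algorithm has regret at least $F(k,b)-\alpha$ (Theorem~\ref{thm:lb}). A variant of gradient descent has regret at most $F((1-2\eps)k,(1-2\eps)b)+O(\log T/(\eps\alpha))$ (Theorem~\ref{thm:main}). The lower bound needs the budgets to hold only on average, while the algorithm respects them on every run. For fixed $\alpha$, the formula has the following consequences.
\begin{itemize}
\item With $O(\sqrt T)$ hints and $o(\sqrt T)$ random bits, the regret is $\Omega(\sqrt T)$. In fact, it is within a factor $1-o(1)$ of the best deterministic regret.
\item For $\sqrt T\ll k\ll T/\log T$, logarithmic regret has a sharp threshold at
\[
b=(1+o(1))\,\frac{T}{\alpha^2k}\,\log_2\frac{k}{\sqrt T}.
\]
So polylogarithmically many bits can save only a polylogarithmic fraction of the hints, in the sense that $T/\mathrm{polylog}(T)$ hints remain necessary.
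\item A constant number of bits per hint (numerically, about $1.81$) is as good as unlimited randomness, up to $o(\sqrt T)$ regret. At $k=\sqrt T/\alpha$ this constant cannot be lowered.
\end{itemize}

Against an oblivious adversary we obtain a different formula, again with matching bounds (Theorems~\ref{thm:obl} and~\ref{thm:lbobl}). There each random bit doubles the effective number of hints, until the regret reaches the value attainable with unlimited randomness. With $\Theta(\sqrt T)$ hints, the two kinds of adversary are exponentially far apart in the randomness they demand.

Finally, we allow costs of any length up to one and measure hints by the query cost of~\cite{sublinear}. We show that every algorithm with the guarantee of \cite[Theorem~3.4]{sublinear} needs at least $\sqrt T\log_2T/(81\alpha)$ random bits for large $T$. With $79$ in place of $81$, logarithmic regret is achievable at the same worst-case query cost.

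The formula~\eqref{eq:F} has a simple explanation. In each round the adversary computes the conditional probability $p$ of a query. It can push the cumulative cost \emph{sideways}, which creates regret but loses $\alpha$ if the algorithm queries. It can instead push \emph{forward}, which makes the hint uninformative but moves the cumulative cost away from the origin, where sideways pushes are less effective. If a forward push is priced at $\alpha y$, the round costs the adversary $\alpha\min(p,y)$. The algorithm's most economical choices are then $p=y$ and $p=1$, and spending its two budgets on these gives~\eqref{eq:F}. The main difficulty is to show that a single algorithm achieves this for all $y$ at once, with only logarithmic overhead.

Charging each round the conditional entropy of a player's action is an idea from repeated games with bounded entropy~\cite{no,gv}; see also~\cite{hnu}. Those works treat payoffs that add up over rounds, whereas regret depends nonlinearly on the cumulative cost. Our two pushes adapt the instances of \cite[Theorems~5.1 and~5.2]{sublinear} and the orthogonal adversary of~\cite{abrt}. The case $b=0$, $\alpha=1$ of our lower bound is essentially in the proof of \cite[Theorem~5.2]{sublinear}. Our algorithms borrow the strongly convex surrogate losses of~\cite{imperfect} and the minimax strategy of~\cite{abrt}.

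\paragraph{Organization.}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:alg} gives the main algorithm, and Section~\ref{sec:obl} adapts it to oblivious adversaries. Section~\ref{sec:lb} proves the lower bounds, whose proofs can be read directly after Section~\ref{sec:prelim}. Section~\ref{sec:general} treats costs of arbitrary length. Three proofs are deferred to the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

We write $\B^d$ for the Euclidean unit ball, $\Pi$ for the projection onto it, $[n]=\{1,\dots,n\}$, and $a_{1:t}=a_1+\dots+a_t$. The symbol $\log$ means $\log_2$. The horizon $T\ge3$ and the quality $\alpha\in(0,1]$ are known to the algorithm.

\medskip\noindent{\bf OLO with hint queries.}
In round $t$ the adversary fixes a cost $c_t\in\B^d$ and a hint $h_t\in\B^d$ with $\iprod{c_t,h_t}\ge\alpha\norm{c_t}^2$. The algorithm chooses $q_t\in\{0,1\}$ and sees $h_t$ if $q_t=1$. It then plays $\hat x_t\in\B^d$ and sees $c_t$. Its regret is
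\[
\regret=\sum_{t=1}^T\iprod{c_t,\hat x_t}+\norm{c_{1:T}},
\]
and its query cost is $\sum_tq_t\,\alpha\norm{c_t}^2$. Except in Section~\ref{sec:general}, \emph{all costs are unit vectors}, so the query cost is $\alpha$ times the number of queries.

\medskip\noindent{\bf Random bits and adversaries.}
For integers $k\ge1$ and $b\ge0$, a \emph{$(k,b)$-algorithm} is a deterministic procedure that receives a uniform seed $U\in[2^b]$ and makes at most $k$ queries on every run. An \emph{adaptive} adversary, as in~\cite{sublinear}, chooses $(c_t,h_t)$ from the earlier queries and plays and its own randomness. It does not see $U$, and it is computationally unbounded. An \emph{oblivious} adversary fixes all costs and hints in advance. We write $\Rad(k,b)$ and $\Rob(k,b)$ for the minimax expected regret of $(k,b)$-algorithms in the two cases.

\medskip\noindent{\bf The trade-off functions.}
For $y\in[0,1]$, let
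\[
H(y)=y\log\tfrac1y+(1-y)\log\tfrac1{1-y},\qquad \phi(y)=\frac{y(1-y)}{H(y)},\qquad s(y)=\sqrt{y(2-y)},
\]
where $H$ and $\phi$ vanish at $0$ and $1$ by continuity. The vector $(s(y),1-y)$ ranges over the nonnegative unit vectors in $\R^2$. Hence, for $D\ge0$,
\begin{equation}\label{eq:cs}
\max_y\{s(y)\sqrt T-yD\}=\sqrt{T+D^2}-D .
\end{equation}
In this notation $F(k,b)=\max_y\{s(y)\sqrt T-\alpha(yk+\phi(y)b)\}$. Its oblivious counterpart is
\begin{align}
G(k,b)&=\max_y\big\{s(y)\sqrt T-\alpha k\min(1,2^by)\big\}\notag\\
&=\max\Big\{\sqrt T-\alpha k,\ \sqrt{T+(2^b\alpha k)^2}-2^b\alpha k\Big\}.\label{eq:G}
\end{align}

\medskip\noindent{\bf Gradient descent.}
We use the following standard bound~\cite{hak,bhr}. Let $\ell_t$ be $\mu_t$-strongly convex on $\B^d$, and let $\mu_0\ge0$ satisfy $\mu_0+\mu_1>0$. Put $x_1=0$ and $x_{t+1}=\Pi(x_t-g_t/\mu_{0:t})$, where $g_t\in\partial\ell_t(x_t)$. Then for all $n$ and all $u\in\B^d$,
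\begin{equation}\label{eq:ogd}
\sum_{t=1}^n\big(\ell_t(x_t)-\ell_t(u)\big)\le\frac{\mu_0}2+\sum_{t=1}^n\frac{\norm{g_t}^2}{2\mu_{0:t}} .
\end{equation}
This holds for every sequence of losses, so $\ell_t$ may depend on $x_t$.

\section{Main algorithm}\label{sec:alg}

\paragraph{Intuition and outline.}
The algorithm has a \emph{hint stage}, which lasts until its queries run out, followed by the minimax strategy for OLO without hints. In the hint stage it keeps a point $x_t$ at distance $w_t=1-\norm{x_t}$ from the sphere. This leaves room to add the hint with weight $w_t$, for a gain of $\alpha w_t$. The algorithm collects this gain by querying with probability about $w_t$ while its seed lasts, and with probability one afterwards.

To match~\eqref{eq:F}, we want a comparator at distance $y$ from the sphere to be credited $\alpha(yp+\phi(y)H(p))$ in a round with query probability $p$. These credits add up to about $\alpha(yk+\phi(y)b)$. At $y=p$ the credit is $\alpha p$, which is exactly what the algorithm gains. The key fact is that the credit is concave in $y$. We can therefore replace it by its tangent and let gradient descent compete with all $y$ simultaneously.

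We prove the tangent inequality in Section~\ref{sec:entropy}, analyze gradient descent with general linear credits in Section~\ref{sec:template}, and combine the two in Section~\ref{sec:full}.

\subsection{An entropy inequality}\label{sec:entropy}

For $p\in(0,1)$, let $\kappa(p)=(1-p)\log\frac1{1-p}\big/H(p)$, which lies in $[0,1]$. Put $\kappa(0)=0$ and $\kappa(1)=1$.

\begin{lemma}\label{lem:tangent}
The function $\phi$ is concave and at most $1/4$. For all $p,y\in[0,1]$,
\[
yp+\phi(y)H(p)\le p+\kappa(p)(y-p).
\]
\end{lemma}
\begin{proof}
The function $L(y)=\int_0^1y^r\,dr=(1-y)/\ln(1/y)$ is positive and concave on $(0,1)$, and
\[
\phi(y)=\ln2\cdot\Big(\frac1{L(y)}+\frac1{L(1-y)}\Big)^{-1}.
\]
The harmonic mean is jointly concave and increasing in each argument, so $\phi$ is concave. By symmetry, its maximum is $\phi(1/2)=1/4$.

The inequality is immediate for $p\in\{0,1\}$. For other $p$, its left side is concave in $y$ and equals $p$ at $y=p$. Its derivative there is
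\[
p+\phi'(p)H(p)=(1-p)\,\frac{H(p)-pH'(p)}{H(p)}=\kappa(p),
\]
because $H(p)-pH'(p)=\log\frac1{1-p}$. So the right side is the tangent at $y=p$.
\end{proof}

\subsection{Gradient descent with credits}\label{sec:template}

Algorithm~\ref{alg:template} is a template to be completed by a \emph{query rule}. The rule decides when the hint stage ends, and we let $\tau\le T$ be the last round of that stage. In each round $t\le\tau$, it supplies $p_t\in[w_t/2,1]$ and $\kappa_t\in[0,1]$, with $\kappa_t=0$ whenever $p_t<w_t$. It also supplies $q_t$, which must equal $1$ with probability $p_t$ conditioned on $t\le\tau$ and on $x_t,p_t,c_t,h_t$.

\begin{algorithm}[h]
\caption{Gradient descent with a hint stage.}\label{alg:template}
\begin{algorithmic}
\REQUIRE Parameter $\eps\in(0,1/2]$ and a query rule
\STATE $x_1\gets0$
\FOR{$t=1,\dots,\tau$}
\STATE $w_t\gets1-\norm{x_t}$; receive $p_t,\kappa_t,q_t$ from the rule
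\STATE $\lambda_t\gets\min(p_t,w_t)$; \ $z_t\gets x_t/(1-\lambda_t)$; \ $v_t\gets x_t/\norm{x_t}$ \quad (if $x_t=0$, take $z_t=v_t=0$)
\STATE If $q_t=1$, query and play $\hat x_t=(1-\lambda_t/p_t)z_t-(\lambda_t/p_t)h_t$; otherwise play $\hat x_t=z_t$
\STATE Receive $c_t$; \ $g_t\gets c_t+(1-\eps)\alpha\kappa_tv_t+\frac{\eps\alpha}2x_t$; \ $x_{t+1}\gets\Pi\big(x_t-\frac{2}{\eps\alpha t}g_t\big)$
\ENDFOR
\FOR{$t=\tau+1,\dots,T$}
\STATE Play $\hat x_t=-c_{1:t-1}/V_{t-1}$, where $V_n=\sqrt{\norm{c_{1:n}}^2+T-n}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\lambda_t\le w_t$, we have $\norm{z_t}\le1$, and so all plays lie in $\B^d$. Define the \emph{credit} of round $t\le\tau$ to be the function
\[
A_t(w)=\lambda_t+\kappa_t(w-w_t),\qquad w\in[0,1].
\]
It is nonnegative, because either $\lambda_t=w_t$ or $\kappa_t=0$.

\begin{theorem}\label{thm:template}
With any query rule as above, Algorithm~\ref{alg:template} satisfies
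\[
\E[\regret]\le\E\Big[\mathbf 1_{\tau<T}\max_{w\in[0,1]}\big\{s(w)\sqrt T-(1-\eps)\alpha A_{1:\tau}(w)\big\}\Big]+\frac{4(1+\ln T)}{\eps\alpha}.
\]
\end{theorem}
\begin{proof}
For $t\le\tau$, the conditional mean of $\hat x_t$ is $x_t-\lambda_th_t$. The conditional mean cost is therefore at most $\iprod{c_t,x_t}-\alpha\lambda_t$. For $t>\tau$, we have $V_{t-1}\ge1$ and
\[
V_t^2\le V_{t-1}^2+2\iprod{c_{1:t-1},c_t}\le\big(V_{t-1}-\iprod{c_t,\hat x_t}\big)^2,
\]
so $\iprod{c_t,\hat x_t}\le V_{t-1}-V_t$. As $V_T=\norm{c_{1:T}}$, we get
\begin{equation}\label{eq:split}
\E[\regret]\le\E\Big[\sum_{t\le\tau}\big(\iprod{c_t,x_t}-\alpha\lambda_t\big)+V_\tau\Big].
\end{equation}

The hint stage runs gradient descent on
\[
\ell_t(x)=\iprod{c_t,x}+(1-\eps)\alpha\kappa_t\norm x+\tfrac{\eps\alpha}4\norm x^2 .
\]
These losses are $\frac{\eps\alpha}2$-strongly convex, and $\norm{g_t}\le2$. Let $u\in\B^d$ and $w=1-\norm u$. Then $\kappa_t(\norm{x_t}-\norm u)=A_t(w)-\lambda_t$. Also $\norm{x_t}^2-\norm u^2\ge-2w_t\ge-4\lambda_t$. Hence
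\[
\ell_t(x_t)-\ell_t(u)\ge\iprod{c_t,x_t-u}-\alpha\lambda_t+(1-\eps)\alpha A_t(w).
\]
By~\eqref{eq:ogd} with $\mu_0=0$, on every run and for every $u$,
\begin{equation}\label{eq:credit}
\sum_{t\le\tau}\big(\iprod{c_t,x_t}-\alpha\lambda_t\big)\le\iprod{c_{1:\tau},u}-(1-\eps)\alpha A_{1:\tau}(w)+\frac{4(1+\ln T)}{\eps\alpha}.
\end{equation}
Take $u=-c_{1:\tau}/V_\tau$, or $u=0$ if $V_\tau=0$. Since $s(w)=\sqrt{1-\norm u^2}$, this choice gives $V_\tau+\iprod{c_{1:\tau},u}=s(w)\sqrt{T-\tau}$. Now substitute~\eqref{eq:credit} into~\eqref{eq:split}, and use $A_{1:\tau}\ge0$ on the runs with $\tau=T$.
\end{proof}

\subsection{Full algorithm}\label{sec:full}

The ratio $H(y)/y$ decreases strictly from $\infty$ to $0$ on $(0,1]$. Let $y_*$ be the point where it equals $b/k$. Querying at rate $y_*$ would exhaust both budgets together. We have
\begin{equation}\label{eq:ystar}
y+\phi(y)\,\frac bk\le1\quad\text{for }0\le y\le y_*,\qquad\text{with equality at }y=y_* .
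\end{equation}
Algorithm~\ref{alg:rule} obtains its biased coins by repeatedly splitting the set of possible seeds, as in the interval algorithm of Han and Hoshi~\cite{hh}.

\begin{algorithm}[h]
\caption{Query rule for adaptive adversaries.}\label{alg:rule}
\begin{algorithmic}
\REQUIRE Budgets $k,b$ and seed $U$
\STATE $J_1\gets[2^b]$
\FOR{$t=1,\dots,T$, as long as fewer than $k$ queries have been made}
\IF{$|J_t|\ge T$}
\STATE (\emph{Random round}) \ $p_t\gets\lceil w_t|J_t|\rceil/|J_t|$; \ $\kappa_t\gets\kappa(p_t)$ if $p_t\le y_*$, and $\kappa_t\gets0$ otherwise
\ELSE
\STATE (\emph{Forced round}) \ $p_t\gets1$; \ $\kappa_t\gets1$
\ENDIF
\STATE Split $J_t$ into its $p_t|J_t|$ smallest elements and the rest
\STATE $q_t\gets1$ iff $U$ lies in the first part; \ $J_{t+1}\gets$ the part containing $U$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $d$ and every $\eps\in(0,1/2]$, Algorithms~\ref{alg:template} and~\ref{alg:rule} form a $(k,b)$-algorithm. Against every adaptive adversary,
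\[
\E[\regret]\le F\big((1-2\eps)k,(1-2\eps)b\big)+\frac{11\log T}{\eps\alpha}.
\]
\end{theorem}
\begin{proof}
Both budgets hold by construction. The seed affects the game only through the query decisions. So, conditioned on the earlier rounds and on $(c_t,h_t)$, it is uniform on $J_t$, and $q_t=1$ with probability $p_t$. Since $p_t\ge w_t$, Theorem~\ref{thm:template} applies with $\lambda_t=w_t$.

Define the \emph{entropy charge} $e_t=\max\{H(p_t),\frac bkp_t\}$ in random rounds, and $e_t=0$ in forced rounds. Note that $e_t\ge H(p_t)$ in both cases. Fix $w\in[0,1]$ and let $y=\min(w,y_*)$.

\medskip\noindent\emph{Claim.} For all $t\le\tau$, we have $A_t(w)\ge yp_t+\phi(y)e_t-1/T$.

\medskip
In a forced round, $A_t(w)=w\ge y$, as required. In a random round, $w_t\le p_t\le w_t+1/T$. If $p_t\le y_*$, then $e_t=H(p_t)$, and Lemma~\ref{lem:tangent} gives
\[
yp_t+\phi(y)e_t\le p_t+\kappa_t(y-p_t)\le p_t+\kappa_t(w-w_t)\le A_t(w)+1/T.
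\]
If $p_t>y_*$, then $e_t=\frac bkp_t$ and $A_t(w)=w_t$. So~\eqref{eq:ystar} gives $yp_t+\phi(y)e_t\le p_t\le A_t(w)+1/T$. This proves the claim.

\medskip
Next we compare the resources actually spent with their conditional means. Let $I_t=\log(|J_t|/|J_{t+1}|)$, and put
\[
Z_1=\Big(\sum_{t\le\tau}\big(q_t-(1+\eps)p_t\big)\Big)_+,\qquad
Z_2=\Big(\sum_{t\le\tau}\big(I_t-(1+\eps)H(p_t)\big)\Big)_+ .
\]
The following routine estimate is proved in Appendix~\ref{app:dev}.

\begin{lemma}\label{lem:dev}
$\E[Z_1]\le1/\eps$ and $\E[Z_2]\le4\log T/\eps$.
\end{lemma}

Consider a run with $\tau<T$. All $k$ queries were made, so $(1+\eps)p_{1:\tau}\ge k-Z_1$. If some round was forced, then $I_{1:\tau}\ge b-\log T$, and thus
\[
(1+\eps)e_{1:\tau}\ge b-\log T-Z_2.
\]
If no round was forced, then
\[
(1+\eps)e_{1:\tau}\ge(1+\eps)\tfrac bk\,p_{1:\tau}\ge b-\tfrac bkZ_1.
\]
Using $\phi\le1$ in the first case and~\eqref{eq:ystar} in the second, we obtain
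\[
(1+\eps)\big(y\,p_{1:\tau}+\phi(y)e_{1:\tau}\big)\ge yk+\phi(y)b-\log T-Z_1-Z_2 .
\]
By the claim and $1-2\eps\le\frac{1-\eps}{1+\eps}\le1$, it follows that
\begin{align*}
s(w)\sqrt T-(1-\eps)\alpha A_{1:\tau}(w)\le{}&\Big[s(w)\sqrt T-(1-2\eps)\alpha\big(yk+\phi(y)b\big)\Big]\\
&+1+\log T+Z_1+Z_2 .
\end{align*}
If $w\le y_*$, then $y=w$, and the bracket is one of the terms in the maximum defining $F((1-2\eps)k,(1-2\eps)b)$. If $w>y_*$, then $yk+\phi(y)b=k$ by~\eqref{eq:ystar}. The bracket is then at most $\sqrt T-(1-2\eps)\alpha k$, which is the term of that maximum at the endpoint $1$.

The variables $Z_1$ and $Z_2$ do not depend on $w$, and $F\ge0$. So Theorem~\ref{thm:template} and Lemma~\ref{lem:dev} bound the expected regret by $F((1-2\eps)k,(1-2\eps)b)$ plus
\[
1+\log T+\frac{1+4\log T}\eps+\frac{4(1+\ln T)}{\eps\alpha}\le\frac{11\log T}{\eps\alpha}.\qedhere
\]
\end{proof}

\section{Extension to oblivious adversaries}\label{sec:obl}

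An oblivious adversary learns nothing from a query, so the seed can be reused. We simply deal the queries to the $2^b$ seeds in cyclic order, which is a form of systematic sampling.

\begin{theorem}\label{thm:obl}
For every $d$ and every $\eps\in(0,1/2]$,
\[
\Rob(k,b)\le G\big((1-\eps)k,b\big)+\frac{6\log T}{\eps\alpha}.
\]
\end{theorem}
\begin{proof}
Let $M=2^b$. We run Algorithm~\ref{alg:template} with the following rule. Put $m_t=\max(1,\lfloor w_tM\rfloor)$ and $p_t=m_t/M$, so that $p_t\ge w_t/2$. Put $\kappa_t=1$ if $w_t\le1/M$, and $\kappa_t=0$ otherwise. Query iff $U$ is congruent modulo $M$ to one of $m_{1:t-1}+1,\dots,m_{1:t}$. End the hint stage just before $m_{1:t}$ would exceed $kM$.

Each seed makes at most $k$ queries. For a fixed input, $x_t$, $p_t$ and $\tau$ do not depend on $U$, and $\Pr[q_t=1]=p_t$. So Theorem~\ref{thm:template} applies.

If $w_t\le1/M$, then $p_t=1/M$ and $A_t(w)=w$. Otherwise $p_t\le w_t$ and $A_t(w)=p_t$. In both cases $A_t(w)\ge p_t\min(1,Mw)$. When $\tau<T$, we have $p_{1:\tau}>k-1$, and hence $A_{1:\tau}(w)\ge k\min(1,Mw)-1$. The bound follows from Theorem~\ref{thm:template} and~\eqref{eq:G}.
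\end{proof}

\section{Lower bounds}\label{sec:lb}

We now show that neither trade-off can be improved. From here on, $d\ge3$.

\begin{theorem}\label{thm:lb}
$\Rad(k,b)\ge F(k,b)-\alpha$. The bound holds even for algorithms that make at most $k$ queries in expectation and whose seed is any discrete random variable of Shannon entropy at most $b$.
\end{theorem}

\begin{theorem}\label{thm:lbobl}
$\Rob(k,b)\ge G(k,b)-\alpha$.
\end{theorem}

\subsection{The construction}

We work in a fixed three-dimensional subspace. Let $u_t$ be the unit vector in the direction of $c_{1:t-1}$, or a fixed unit vector if $c_{1:t-1}=0$. Using fresh randomness, draw $\xi_t$ uniformly from the unit circle orthogonal to $u_t$. Then draw $\xi_t'$ uniformly from the two unit vectors orthogonal to both $u_t$ and $\xi_t$. The adversary has three moves:
\begin{itemize}
\item \emph{sideways}: $h_t=\xi_t$ and $c_t=\alpha\xi_t+\sqrt{1-\alpha^2}\,\xi_t'$;
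\item \emph{forward}: $h_t=u_t$ and $c_t=\alpha u_t+\sqrt{1-\alpha^2}\,\xi_t$;
\item \emph{idle}: $h_t=c_t=0$. This move is used only in Section~\ref{sec:general}.
\end{itemize}
Each move satisfies $\iprod{c_t,h_t}=\alpha\norm{c_t}^2$.

Let $\cF_t$ be what the adversary remembers after round $t$. In the adaptive case it consists of the costs, hints and query decisions so far. In the oblivious case it consists of the costs and hints only. Given the algorithm, the adversary computes
\[
p_t=\Pr[q_t=1\mid\cF_{t-1}]
\]
and chooses its move as a function of $p_t$. This is well defined by induction on $t$, because $q_t$ is a function of $U$ and $\cF_{t-1}$.

\begin{lemma}\label{lem:moves}
Let $N$ and $N_0$ be the numbers of forward and idle rounds. For every $y\in[0,1]$,
\[
\E[\regret]\ge s(y)\sqrt T-\alpha-\E\Big[\alpha yN+\frac{s(y)}{\sqrt T}N_0+\alpha\sum_{t\text{ sideways}}p_t\Big].
\]
\end{lemma}
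\begin{proof}
Condition on $U$ and on all earlier rounds. In a forward round the hint is determined by the past and $c_t$ has mean $\alpha u_t$, so the expected cost is at least $-\alpha$. In a sideways round $c_t$ has mean $0$, and it has mean $\alpha h_t$ given $h_t$. The expected cost is thus $0$ without a query and at least $-\alpha$ with one. Altogether,
\[
\E\sum_t\iprod{c_t,\hat x_t}\ge-\alpha\,\E\Big[N+\sum_{t\text{ sideways}}p_t\Big].
\]

Let $r_t=\norm{c_{1:t}}$. A sideways round has $r_t^2=r_{t-1}^2+1$. A forward round has $r_t^2=r_{t-1}^2+2\alpha r_{t-1}+1$, and in particular $r_t\ge r_{t-1}+\alpha$. So the $j$th forward round starts with $r_{t-1}\ge\alpha(j-1)$. Summing the increments of $r_t^2$ gives
\[
r_T^2\ge T-N_0+\alpha^2N(N-1).
\]
By Cauchy--Schwarz with the unit vector $(s(y),1-y)$,
\[
r_T\ge s(y)\sqrt{T-N_0}+(1-y)\alpha(N-1)\ge s(y)\frac{T-N_0}{\sqrt T}+(1-y)\alpha N-\alpha .
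\]
Adding this to the bound on the cost proves the lemma.
\end{proof}

The next lemma is the entropy accounting of~\cite{no}. We write $\Ent$ for Shannon entropy.

\begin{lemma}\label{lem:entropy}
In the adaptive case, $\E\sum_tH(p_t)\le\Ent(U)$.
\end{lemma}
\begin{proof}
Given $\cF_{t-1}$, the decision $q_t$ is a function of $U$, and $(c_t,h_t)$ is independent of $U$. Therefore
\[
\Ent(U\mid\cF_t)=\Ent(U\mid\cF_{t-1},q_t)=\Ent(U\mid\cF_{t-1})-\E[H(p_t)].
\]
Sum over $t$ and use $\Ent(U\mid\cF_T)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix $y\in[0,1]$. The adversary moves sideways if $p_t\le y$, and forward otherwise. Lemma~\ref{lem:moves} gives
\begin{equation}\label{eq:minpy}
\E[\regret]\ge s(y)\sqrt T-\alpha-\alpha\,\E\sum_t\min(p_t,y).
\end{equation}
For all $p\in[0,1]$ we have
\[
\min(p,y)\le yp+\phi(y)H(p).
\]
Indeed, the two sides agree at $p=0$, $p=y$ and $p=1$. Between these points the left side is linear and the right side is concave. Since $\E\sum_tp_t\le k$, Lemma~\ref{lem:entropy} bounds the expected sum in~\eqref{eq:minpy} by $yk+\phi(y)b$. Now choose the best $y$.
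\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbobl}]
Use the same threshold strategy with the oblivious choice of $\cF_t$, so that~\eqref{eq:minpy} holds again. The whole sequence of costs and hints is now independent of $U$. Hence $p_t$ is the fraction of the $2^b$ seeds that query in round $t$, and it is either $0$ or at least $2^{-b}$. This gives $\min(p_t,y)\le p_t\min(1,2^by)$. For the best $y$ we obtain $\E[\regret]\ge G(k,b)-\alpha$. By averaging, some fixed sequence achieves this bound.
\end{proof}

A logarithmic term in the upper bounds is unavoidable when $\alpha<1$, even with a hint in every round (cf.~\cite{dekel}). If every move is forward, the expected regret is at least
\[
r_T-\alpha T=\sum_t\frac{1-\alpha^2}{r_t+r_{t-1}+\alpha}\ge\frac{1-\alpha^2}2\ln T .
\]

\subsection{Consequences}

\begin{corollary}\label{cor:uniform}
Uniformly in $k$, $b$ and $d\ge3$, both $|\Rad(k,b)-F(k,b)|$ and $|\Rob(k,b)-G(k,b)|$ are $O\big(T^{1/4}\sqrt{(\log T)/\alpha}\big)$.
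\end{corollary}
\begin{proof}
The function $F$ is convex and nonnegative, and $F(0,0)=\sqrt T$. So $F((1-2\eps)k,(1-2\eps)b)\le F(k,b)+2\eps\sqrt T$. Likewise $G((1-\eps)k,b)\le G(k,b)+\eps\sqrt T$. Take $\eps=T^{-1/4}\sqrt{(\log T)/\alpha}$ in Theorems~\ref{thm:main} and~\ref{thm:obl}. If this value exceeds $1/2$, skip the hint stage instead, which gives regret at most $V_0=\sqrt T$.
\end{proof}

Since $\phi\le1/4$, equation~\eqref{eq:cs} gives
\[
F(k,b)\ge F(k,0)-\frac{\alpha b}4=\sqrt{T+\alpha^2k^2}-\alpha k-\frac{\alpha b}4 .
\]
So for fixed $\alpha$ and $k=O(\sqrt T)$, having $o(\sqrt T)$ random bits is asymptotically no better than having none. To locate the threshold for logarithmic regret, define
\[
\beta(\gamma)=\sup_{0<y<1}\frac{s(y)-\gamma y}{\phi(y)},\qquad\gamma\ge1 .
\]

\begin{corollary}\label{cor:threshold}
The function $\beta$ is positive and finite, and $\beta(\gamma)=(1+o(1))(\log\gamma)/\gamma$ as $\gamma\to\infty$. Fix $\alpha$ and $\delta\in(0,1)$. Let $k=\gamma\sqrt T/\alpha$, where $\gamma=\gamma(T)\ge1+\delta$ and $k=o(T/\log T)$. Put $b_*=\beta(\gamma)\sqrt T/\alpha$.
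\begin{enumerate}
\item If $b\ge(1+\delta)b_*$, then $\Rad(k,b)=O(\log T)$.
\item If $b\le(1-\delta)b_*$, then $\Rad(k,b)=\Omega(T/k)=\omega(\log T)$.
\item $\Rob(k,b)=O(\log T)$ if and only if $b\ge\log\frac{T}{k\log T}-O(1)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:threshold}. The constant $\beta(1)$, numerically about $1.81$, is the number of bits per hint beyond which randomness stops helping. If $b\ge\beta(1)k$, then $yk+\phi(y)b\ge s(y)k$ for all $y$. So $F(k,b)=\max(\sqrt T-\alpha k,0)$, which is its minimum over $b$. On the other hand, at $k=\sqrt T/\alpha$ any smaller constant ratio $b/k$ leaves $F(k,b)=\Omega(\sqrt T)$, by the definition of $\beta(1)$.

\section{Costs of arbitrary length}\label{sec:general}

We now allow any $c_t\in\B^d$ and bound the query cost by $Q$, which is the full model of~\cite{sublinear}. The adversary gains a new option. When it is unsure whether a query is coming, it can idle and watch the algorithm spend its seed. This makes each useful random query cost about $\log(\alpha Q)$ bits.

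\begin{theorem}\label{thm:lbgeneral}
Let $\Lambda=\sqrt{T+Q^2}$, and suppose $\alpha\Lambda>2$. Consider an algorithm whose expected query cost is at most $Q$ and whose seed has entropy at most $b$. Some adaptive adversary forces
\[
\E[\regret]\ge\Lambda-Q-\frac{\alpha b}{\log(\alpha\Lambda)}-\alpha .
\]
\end{theorem}
\begin{proof}
Let $\theta=1/(\alpha\Lambda)<1/2$ and $K=\log(1/\theta)$. The adversary moves sideways if $p_t\le\theta$, moves forward if $p_t\ge1-\theta$, and idles otherwise. We apply Lemma~\ref{lem:moves} with $y=1-Q/\Lambda$, for which $s(y)/\sqrt T=1/\Lambda=\alpha\theta$. The amount subtracted there for round $t$ is bounded as follows:
\begin{align*}
\text{sideways:}&\quad\alpha p_t\le\alpha H(p_t)/K,\\
\text{forward:}&\quad\alpha y\le\alpha yp_t+\alpha(1-p_t)\le\alpha yp_t+\alpha H(p_t)/K,\\
\text{idle:}&\quad\alpha\theta\le\alpha H(\theta)/K\le\alpha H(p_t)/K .
\end{align*}
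Here we used $H(p)=H(1-p)\ge pK$ for $p\le\theta$. Forward rounds have unit costs, so the sum of $\alpha p_t$ over them has expectation at most $Q$. By Lemma~\ref{lem:entropy},
\[
\E[\regret]\ge T/\Lambda-yQ-\alpha b/K-\alpha .
\]
Finally, $T/\Lambda-yQ=\Lambda-Q$.
\end{proof}

\begin{theorem}\label{thm:ubgeneral}
Fix $\alpha$, and let $2\sqrt T\le Q=o(T/\log T)$. For large $T$, there is an algorithm with query cost at most $Q$ on every run and expected regret $O(\log T/\alpha)$ against adaptive adversaries that uses
\[
(1+o(1))\,\frac{T\log Q}{2\alpha\,(Q-T/Q)}
\]
random bits.
\end{theorem}

The proof is in Appendix~\ref{app:general}. For $\sqrt T\ll Q\ll T/\log T$ the two theorems match: logarithmic regret takes $(1+o(1))\,T\log Q/(2\alpha Q)$ bits. At $Q=20\sqrt T$, the worst-case query cost in \cite[Theorem~3.4]{sublinear}, they place the requirement between $\sqrt T\log T/(81\alpha)$ and $\sqrt T\log T/(79\alpha)$ for large $T$.

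\section{Conclusions}

Against an adaptive adversary, savings in hints must be paid for in random bits, at the rate given by~\eqref{eq:F}. In particular, the result of~\cite{sublinear} cannot be obtained from a short seed unless the adversary is restricted. Our lower bounds hold although every hint is good. Our algorithms, however, rely on this, and it would be interesting to find the trade-off when some hints are bad. Also open is the exact constant for costs of arbitrary length when $Q=\Theta(\sqrt T)$.

\appendix
\section*{Supplementary Material}

\section{Proofs for Section~\ref{sec:alg}}\label{app:dev}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Put $p_t=q_t=I_t=0$ for $t>\tau$, and let $\E_t$ denote expectation given the rounds before $t$. We use $e^z-1\le(1+\eps)z$ for $0\le z\le\eps$.

First, $\E_t[e^{\eps q_t}]\le\exp(\eps(1+\eps)p_t)$. Hence $\exp\big(\eps(q_{1:t}-(1+\eps)p_{1:t})\big)$ is a supermartingale. Markov's inequality gives $\Pr[Z_1>z]\le e^{-\eps z}$ for $z\ge0$, and so $\E[Z_1]\le1/\eps$.

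Next let $\nu=\eps/(2\log T)$. Round $t$ has two outcomes, and an outcome of conditional probability $\pi>0$ has $I_t=\log(1/\pi)$. If $\pi\ge T^{-2}$, then $\nu I_t\le\eps$, so
\[
\pi(e^{\nu I_t}-1)\le(1+\eps)\,\nu\,\pi\log(1/\pi).
\]
At most one outcome has $\pi<T^{-2}$. For that outcome, $\pi e^{\nu I_t}=\pi^{1-\eps/(2\ln T)}\le\sqrt\pi\le1/T$. Therefore
\[
\E_t[e^{\nu I_t}]\le\exp\big((1+\eps)\nu H(p_t)+1/T\big).
\]
As before, this gives $\Pr[Z_2>z]\le\min(1,e^{1-\nu z})$. Integrating over $z\ge0$ yields $\E[Z_2]\le2/\nu$.
\end{proof}

\section{Proofs for Section~\ref{sec:lb}}\label{app:threshold}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
We have $s(y)-y\le\min(\sqrt{2y},1-y)$ and $1/\phi(y)=O\big(\log\frac1{y(1-y)}\big)$, so $\beta$ is finite. It is positive because $s(y)/y\to\infty$ as $y\to0$. As a supremum of affine functions it is convex, and hence continuous on $(1,\infty)$.

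As $y\to0$, we have $1/\phi(y)=(1+o(1))\log(1/y)$. Let $\gamma\to\infty$. At $y_0=1/(2\gamma^2)$,
\begin{equation}\label{eq:y0}
s(y_0)-\gamma y_0=\frac{1+o(1)}{2\gamma},\qquad\phi(y_0)=\frac{1+o(1)}{2\log\gamma}.
\end{equation}
So $\beta(\gamma)\ge(1-o(1))(\log\gamma)/\gamma$. Conversely, $s(y)-\gamma y$ is positive only when $y<2/\gamma^2$, and it is at most $\min(\frac1{2\gamma},\sqrt{2y})$. Use the first bound for $y\ge1/(8\gamma^2)$. Use the second for smaller $y$, where $\sqrt{2y}\log(1/y)$ is increasing. This gives $\beta(\gamma)\le(1+o(1))\log(8\gamma^2)/(2\gamma)$, which proves the asymptotic formula.

\emph{Part 1.} By continuity, positivity and the asymptotic formula, $\beta(\rho\gamma)/\beta(\gamma)\to1$ as $\rho\uparrow1$, uniformly in $\gamma\ge1+\delta$. So there is $\rho=\rho(\delta)\in(0,1)$ such that $\rho\gamma\ge1$ and $\beta(\rho\gamma)\le\rho(1+\delta)\beta(\gamma)$ for all such $\gamma$. The definition of $\beta(\rho\gamma)$ then gives $F(\rho k,\rho b)=0$. Apply Theorem~\ref{thm:main} with $\eps=(1-\rho)/2$.

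\emph{Part 2.} We have $F(k,b)\ge\sqrt T\,f(\gamma)$, where
\[
f(\gamma)=\max_y\{s(y)-\gamma y-(1-\delta)\beta(\gamma)\phi(y)\}.
\]
The function $f$ is continuous, and it is positive by the definition of $\beta$. By~\eqref{eq:y0}, $f(\gamma)\ge(\delta-o(1))/(2\gamma)$ as $\gamma\to\infty$. So $\gamma f(\gamma)$ is bounded away from zero on $[1+\delta,\infty)$, and $F(k,b)=\Omega(T/k)$. Apply Theorem~\ref{thm:lb}.

\emph{Part 3.} If $\alpha k'\ge\sqrt T$, then~\eqref{eq:G} gives $G(k',b)=\Theta(T/(2^b\alpha k'))$. Apply Theorem~\ref{thm:lbobl}, and Theorem~\ref{thm:obl} with $\eps=\delta/(1+\delta)$.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:ubgeneral}]
Let $D=Q-T/Q$, so that $D\ge3Q/4\ge\sqrt T$. Let $\theta=1/(2\alpha D)$ and $\sigma_t=\norm{c_t}^2$. We take $T$ large enough that $D\ge2$ and $\theta\le1/4$. We first describe a two-stage algorithm that uses independent coins, and then enforce the budgets.

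\paragraph{First stage.}
Let $\tau$ be the first round with $\alpha\sigma_{1:\tau}\ge D$, or $\tau=T$ if there is none. For $t\le\tau$, query and play $x_t-(1-\norm{x_t})h_t$. Here $x_t$ is produced by gradient descent on the surrogate losses of~\cite{imperfect},
\[
\ell_t(x)=\iprod{c_t,x}-\tfrac{\alpha\sigma_t}2\big(1-\norm x^2\big),
\]
with $\mu_0=\alpha$ and $\mu_t=\alpha\sigma_t$. The cost in round $t$ is at most $\ell_t(x_t)$, and $\norm{g_t}^2\le4\sigma_t$. We also have $\sum_t\sigma_t/(1+\sigma_{1:t})\le\ln(1+T)$. So by~\eqref{eq:ogd}, the stage costs at most
\[
\min_{u\in\B^d}\Big\{\iprod{c_{1:\tau},u}-\tfrac{\alpha\sigma_{1:\tau}}2\big(1-\norm u^2\big)\Big\}+O(\log T/\alpha).
\]
If $\tau=T$, the regret is $O(\log T/\alpha)$. Otherwise the stage costs at most $-\psi_0(\norm{c_{1:\tau}})+O(\log T/\alpha)$, where
\[
\psi_0(r)=\max_{0\le a\le1}\big\{ar+\tfrac D2(1-a^2)\big\}.
\]
Writing $\bar r=\max(r,D)$, we have $\psi_0(r)\ge r$ and $\psi_0'(r)=r/\bar r$.

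\paragraph{Second stage.}
Let $\lambda(r)=1/(2\alpha\bar r)\le\theta$, and define
\[
\psi(r)=\psi_0(r)-\int_0^r\lambda(a)\psi_0'(a)\,da,\qquad\Psi(S)=\psi(\norm S).
\]
For $r\le T$ we have
\begin{equation}\label{eq:psi}
r-\frac{1+\ln T}{2\alpha}\le\psi(r)\le\psi_0(r).
\end{equation}
With $r=\norm S$, the gradient $\nabla\Psi(S)=(1-\lambda(r))S/\bar r$ is Lipschitz. For $r<D$ the Hessian is $(1-\theta)I/D$. For $r>D$ its eigenvalues are $(1-\lambda(r))/r$ and $\lambda(r)/r$. So off the sphere $r=D$, the Hessian is at most $I/\bar r$. A segment meets that sphere in at most two points, and along a segment of length at most one, $\bar r$ drops by at most one. Hence for $\norm c\le1$,
\begin{equation}\label{eq:smooth}
\Psi(S+c)-\Psi(S)-\iprod{\nabla\Psi(S),c}\le\frac{\norm c^2}{2(\bar r-1)}\le\frac{\norm c^2}{2\bar r}+\frac1{D^2}.
\end{equation}

In round $t>\tau$, let $S=c_{1:t-1}$, $r=\norm S$, $z=-S/\bar r$ and $\lambda=\lambda(r)$. Query independently with probability $\theta$. Play $(1-\lambda/\theta)z-(\lambda/\theta)h_t$ after a query, and $z$ otherwise. The mean play is $-\nabla\Psi(S)-\lambda h_t$. Since $\alpha\lambda=1/(2\bar r)$, inequality~\eqref{eq:smooth} bounds the conditional expected cost by
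\[
-\iprod{\nabla\Psi(S),c_t}-\frac{\norm{c_t}^2}{2\bar r}\le\Psi(c_{1:t-1})-\Psi(c_{1:t})+\frac1{D^2}.
\]
Sum over $t$, add the cost of the first stage, and use~\eqref{eq:psi} and $T\le D^2$. The expected regret is $O(\log T/\alpha)$.

\paragraph{Enforcing the budgets.}
The only randomness used is a string of $T$ independent Bernoulli$(\theta)$ coins. Since $\theta T=\omega(\log T)$, a Chernoff bound gives an integer $n=(1+o(1))\theta T$ such that the string has more than $n$ ones with probability at most $1/T$. There are at most $2^{TH(n/T)}$ strings with at most $n$ ones. Let
\[
b=\lceil TH(n/T)+\log T\rceil=(1+o(1))\frac{T\log Q}{2\alpha D}.
\]
Round the probability of each such string down to a multiple of $2^{-b}$, and give all the remaining mass to the zero string. The new distribution can be sampled from $b$ fair bits, and it is within total variation distance $2/T$ of the old one.

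For a fixed adversary, the regret is a function of the string and of the adversary's own randomness, and it lies in $[-T,2T]$. So changing the distribution alters the expected regret by $O(1)$. On every run, the query cost is now at most
\[
D+\alpha+\alpha n=D+(1+o(1))\frac T{2D}\le Q-\frac TQ+\Big(\frac23+o(1)\Big)\frac TQ\le Q .\qedhere
\]
\end{proof}

\end{document}
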